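# The number of iterations saved by Baumann's inclusion function

Claude

*Autonomous unpublished manuscript*

**Abstract** The centered form and Baumann's optimal centered form both converge quadratically, yet geometric branch-and-bound methods usually need fewer iterations with the latter. We ask how large this gain can be. We study the basic best-first algorithm, without monotonicity test, for a smooth function of $n$ variables whose global minimizer is unique, interior, and nondegenerate. The gradient is enclosed by its exact range or by natural interval extensions of smooth expressions. For almost every position of the minimizer, the number of iterations for accuracy $\varepsilon$ is asymptotic to $V\log_4(1/\varepsilon)$, where $V$ is an explicit volume. If each split halves all edges, the least possible $V$ is $(5.043\ldots+o(1))^n$ for the centered form and $(3.124\ldots+o(1))^n$ for Baumann's form. No other expansion point or gradient enclosure improves the second constant. The largest possible quotient of the two values of $V$ is $1+\sqrt3$ for $n=1$. For large $n$ it lies between $(1.614\ldots+o(1))^n$ and $(\sqrt3+o(1))^n$, however ill-conditioned the minimizer is.

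**Keywords** Global optimization · Interval analysis · Centered forms · Geometric branch-and-bound · Cluster problem

## 1 Introduction

Geometric branch-and-bound methods solve the problem

$$\min_{x\in X} f(x)$$

on a box $X\subset\mathbb R^n$ by computing a lower bound $LB(Y)$ and a point $P(Y)\in Y$ for many subboxes $Y$. Following Schöbel and Scholz (2010), such a bounding operation has rate of convergence $p$ if

$$f(P(Y))-LB(Y)\le C\cdot\delta(Y)^p \tag{1}$$

for all $Y\subseteq X$, where $\delta(Y)$ is the diameter. Scholz (2012) proved that $p=2$ both for the centered form and for the form of Baumann (1988), which moves the expansion point from the midpoint to its best position. In his experiments, the centered form needed between about 1.3 and 6.4 times as many iterations, and he attributed this to its larger fitted constant $C$. How many iterations can the choice of the expansion point save?

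The boxes which survive near a minimizer have been studied under the name of the cluster problem, see Du and Kearfott (1994), Neumaier (2004), Wechsung et al. (2014), and Kannan and Barton (2017). These works estimate their number in terms of the convergence order, its prefactor, and the growth of $f$. The idea of counting boxes by a volume appears there as well. However, such estimates cannot distinguish two operations with the same order and constant. We will see that the two forms can have the same best constant in (1) while their iteration counts differ by a factor exponential in $n$. The other comparisons known to us concern the bound on a single box, see Baumann (1988), or are empirical, see Tóth and Csendes (2005).

We obtain three results. They concern the algorithm of Scholz (2012), a unique nondegenerate interior minimizer in almost any position, and the limit $\varepsilon\to0$. First, we determine the leading term of the number of iterations for both forms. Second, we find the best possible exponential growth of this term with the dimension when each split halves all edges. Third, we bound the gain of Baumann's form in terms of the dimension alone. The exponential base of the largest gain lies between $1.614$ and $1.733$; we do not determine it exactly.

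Sections 2 and 3 describe the bounds, the algorithm, and our assumptions. The results are proved in Sect. 4 and compared with published iteration counts in Sect. 5. Section 6 discusses their limits, and two numerical estimates are verified in the Appendix.

## 2 Interval analysis

We begin with the two forms, see Neumaier (1990) for background.

**Notation 1** A compact interval $I=[I^L,I^R]$ has midpoint $\operatorname{mid}I$ and radius $\operatorname{rad}I$. A box $Y=Y_1\times\cdots\times Y_n$ has center $c$ and half-widths $h$, where $c_k=\operatorname{mid}Y_k$ and $h_k=\operatorname{rad}Y_k$. We write $\operatorname{clip}(s)=\max\{-1,\min\{1,s\}\}$.

**Definition 2** A ***gradient enclosure*** assigns to each box $Y\subseteq X$ intervals $G_1(Y),\ldots,G_n(Y)$ with $\partial_kf(x)\in G_k(Y)$ for all $x\in Y$. The ***mean value bound*** with expansion point $y\in Y$ is

$$LB_y(Y)=f(y)+\sum_{k=1}^n\big(G_k(Y)\cdot(Y_k-y_k)\big)^L .$$

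As in Scholz (2012), $P(Y)$ is a vertex $z$ of $Y$ such that no term of this sum changes when $Y_k$ is replaced by $z_k$.

The centered form uses the midpoint $y=c$ and yields

$$LB_M(Y)=f(c)-\sum_{k=1}^n h_k\big(|\operatorname{mid}G_k(Y)|+\operatorname{rad}G_k(Y)\big). \tag{2}$$

Baumann's point $b$ can be written as $b_k=c_k-h_k\theta_k$ with

$$\theta_k=\operatorname{clip}\big(\operatorname{mid}G_k(Y)/\operatorname{rad}G_k(Y)\big),$$

where $\theta_k$ is the sign of $\operatorname{mid}G_k(Y)$ if the radius vanishes. Inserting it gives

$$LB_B(Y)=f(b)-\sum_{k=1}^n h_k\,(1-\theta_k^2)\operatorname{rad}G_k(Y). \tag{3}$$

**Theorem 1** *We have $LB_y(Y)\le LB_B(Y)$ for all $y\in Y$.*

*Proof* See Baumann (1988). □

Our first two assumptions are as follows.

**(A1)** The function $f$ is twice continuously differentiable near $X$. It has a unique global minimizer $x^*$ on $X$, this point lies in the interior of $X$, and $Q=\nabla^2f(x^*)$ is positive definite. We put $f^*=f(x^*)$.

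**(A2)** We have $G_k(Y')\subseteq G_k(Y)$ for $Y'\subseteq Y$, and $\operatorname{rad}G_k(Y)\le K\delta(Y)$ for a constant $K$. Moreover, there is a matrix $W$ with $W_{kl}\ge|Q_{kl}|$ such that

$$\operatorname{mid}G_k(Y)=(Q(c-x^*))_k+o(\varrho),\qquad \operatorname{rad}G_k(Y)=(Wh)_k+o(\varrho)$$

as $\varrho=\|c-x^*\|_2+\|h\|_2\to0$.

The usual enclosures satisfy the second assumption.

**Lemma 2** *Assume (A1). Then (A2) holds if $G_k(Y)$ is the exact range of $\partial_kf$ on $Y$. It also holds if $G_k$ is the natural interval extension of an expression for $\partial_kf$ in which each operation is continuously differentiable near the intervals to which it is applied in the evaluation on $X$.*

*Proof* For exact ranges, Taylor's theorem gives the claim with $W_{kl}=|Q_{kl}|$.

For natural extensions we use induction over the subexpressions $e$. Interval operations preserve inclusions, and they preserve radii of order $\delta(Y)$ because the operations are Lipschitzian. We claim that the extension of $e$ has the endpoints

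$$e(x^*)+\nabla e(x^*)^T(c-x^*)\pm\omega^Th+o(\varrho)$$

for a vector $\omega$ with $\omega_l\ge|\partial_le(x^*)|$. This is clear for constants and variables. If $e=op(e_1,e_2)$, then $op$ differs by $o(\varrho)$ on the argument intervals from its linearization at $(e_1(x^*),e_2(x^*))$. Hence the claim holds with $\omega=|\partial_1op|\,\omega^1+|\partial_2op|\,\omega^2$, where $\omega^i$ belongs to $e_i$. Unary operations are a special case. □

The next two properties are known, see Caprani and Madsen (1980), Baumann (1988), and Scholz (2012). We include a proof under our assumptions.

**Lemma 3** *Assume (A1) and (A2). Then both forms satisfy (1) with $p=2$, and $LB(Y')\ge LB(Y)$ whenever $Y'\subseteq Y$.*

*Proof* By the mean value theorem, $f(z)-LB_y(Y)=\sum_k(g_k-g_k')(z_k-y_k)$ for $z=P(Y)$ and some $g_k,g_k'\in G_k(Y)$. This is at most $2nK\delta(Y)^2$.

Let $Y'\subseteq Y$ have center $c'$ and half-widths $h'$, and let $\gamma_k=\max\{|g|:g\in G_k(Y)\}$. Since $|c_k'-c_k|+h_k'\le h_k$, we find

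$$LB_M(Y')\ge f(c)-\sum_k\gamma_k\big(|c_k'-c_k|+h_k'\big)\ge LB_M(Y).$$

Next, let $b$ be Baumann's point of $Y$ and let $y$ be the point of $Y'$ nearest to $b$. For $x_k\in Y_k'$ we have $(x_k-y_k)(y_k-b_k)\ge0$ and therefore

$$\big(G_k(Y)(y_k-b_k)\big)^L+\big(G_k(Y')(x_k-y_k)\big)^L\ge\big(G_k(Y)(x_k-b_k)\big)^L .$$

We minimize over $x_k$, sum over $k$, and use $f(y)\ge f(b)+\sum_k(G_k(Y)(y_k-b_k))^L$. This yields $LB_y(Y')\ge LB_B(Y)$, and Theorem 1 completes the proof. □

## 3 The prototype algorithm

For an accuracy $\varepsilon>0$, the algorithm of Scholz (2012) proceeds as follows.

1. Start with the list $\{X\}$ and with $UB=f(P(X))$.
2. Replace a listed box of least lower bound by its children. Lower $UB$ to $f(P(Y))$ whenever a child $Y$ gives a smaller value. Then remove every listed box with $LB(Y)+\varepsilon\ge UB$.
3. Repeat step 2 until the list is empty.

We consider two splitting rules. ***Halving*** cuts all edges in the middle and produces $2^n$ children. ***Bisection*** cuts one edge in the middle, with the coordinates taken cyclically according to the depth of the box. If $X$ is a cube, this is a bisection of a longest edge.

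**Notation 3** We denote by $N_M(\varepsilon)$ and $N_B(\varepsilon)$ the number of executions of step 2 with the bounds (2) and (3), respectively. The symbol $\star$ stands for $M$ or $B$. A ***cell*** is a box which arises from $X$ by repeated splitting.

Let $h^0$ be the half-widths of $X$, and let $h^j$ arise from $h^0$ by halving the first $j$ entries. Put $d=1$ for halving and $d=n$ for bisection. Then every cell has half-widths $2^{-m}h^j$ for a ***level*** $m\ge0$ and a ***shape*** $j\in\{0,\ldots,d-1\}$.

Our last assumption concerns the position of $x^*$ among the cells.

**(A3)** Let $\xi_k=(x_k^*-X_k^L)/(X_k^R-X_k^L)$. The sequence $(2^m\xi)_{m\ge0}$ is uniformly distributed modulo one in $[0,1)^n$.

Since doubling is ergodic on the torus, (A3) holds for almost every $\xi$.

## 4 The number of iterations

Near $x^*$, both bounds are described by a matrix and a vector.

**Definition 4** A pair $(H,r)$ is ***admissible*** if $H\in\mathbb R^{n\times n}$ is symmetric positive definite and $r_k\ge\sum_l|H_{kl}|$ for all $k$. For $u\in\mathbb R^n$ we write

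$$R=\sum_kr_k,\qquad \|u\|_H^2=u^THu,\qquad w_k=\frac{(Hu)_k}{r_k},\qquad\theta_k=\operatorname{clip}(w_k).$$

The ***limit bounds*** are

$$L_M(u)=\tfrac12\|u\|_H^2-\sum_kr_k(1+|w_k|),\qquad L_B(u)=\tfrac12\|u-\theta\|_H^2-\sum_kr_k(1-\theta_k^2),$$

and the ***cluster volume*** is

$$V_\star(H,r)=2^{-n}\operatorname{vol}\{u\in\mathbb R^n:L_\star(u)<0\}.$$

We will often use the function

$$\chi(s)=\min\{\tfrac12s^2,\ \tfrac32-|s|\},$$

which equals the first term for $|s|\le1$ and the second one for $|s|\ge1$.

**Lemma 4** *Let $(H,r)$ be admissible and $D=\operatorname{diag}(r)$. Then $D-H$ is positive semidefinite, and*

$$L_M(u)\ge\tfrac12\|u\|_H^2-\sqrt R\,\|u\|_H-R\ge-\tfrac32R, \tag{4}$$

$$\max\{L_M(u),-R\}\le L_B(u)\le\tfrac12\|u\|_H^2+\sum_kr_k(\chi(w_k)-1)\le\|u\|_H^2-R. \tag{5}$$

*Moreover, the sets $\{L_\star=0\}$ have volume zero.*

*Proof* The matrix $D-H$ is diagonally dominant with nonnegative diagonal, hence positive semidefinite. Consequently,

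$$\sum_kr_kw_k^2=(Hu)^TD^{-1}Hu\le\|u\|_H^2 .$$

This gives (4) by the Cauchy–Schwarz inequality, and it gives the last inequality in (5). The bound $L_B\ge-R$ is obvious. Expanding the square yields

$$L_B(u)=\tfrac12\|u\|_H^2+\tfrac12\|\theta\|_H^2+\sum_kr_k(\theta_k^2-w_k\theta_k-1).$$

Thus $L_B\ge L_M$. The middle inequality in (5) follows from $\|\theta\|_H^2\le\sum_kr_k\theta_k^2$ and $\frac32\theta_k^2-w_k\theta_k=\chi(w_k)$.

Finally, $\mathbb R^n$ is covered by finitely many polyhedra on which $L_\star$ is a quadratic polynomial. For $L_M$ its quadratic part is $\frac12\|u\|_H^2$. For $L_B$ it is $\frac12\|u-\ell\|_H^2+\sum_kr_k\ell_k^2$, where $\ell=\ell(u)$ is the linear part of $\theta$. Both are positive definite, so none of these polynomials vanishes identically. □

In particular, $0<V_B(H,r)\le V_M(H,r)<\infty$.

### 4.1 The leading term

To each shape $j$ we assign the admissible pair

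$$H^j_{kl}=h^j_k\,Q_{kl}\,h^j_l,\qquad r^j_k=h^j_k\,(Wh^j)_k .$$

**Theorem 5** *Assume (A1) to (A3). Then, for both forms and both splitting rules,*

$$\lim_{\varepsilon\to0}\frac{N_\star(\varepsilon)}{\log_4(1/\varepsilon)}=\sum_{j=0}^{d-1}V_\star(H^j,r^j).$$

*Proof* Fix a shape $j$, and let $L$ be the limit bound of $(H^j,r^j)$. We write the center of a cell $Y$ of level $m$ as $c_k=x_k^*+2^{-m}h_k^ju_k$. By (A2), the interval $2^mh_k^jG_k(Y)$ tends to the interval with midpoint $(H^ju)_k$ and radius $r_k^j>0$. Hence (2), (3), and Taylor's theorem give

$$4^m\big(LB(Y)-f^*\big)-L(u)\to0\qquad(m\to\infty), \tag{6}$$

uniformly for bounded $u$.

The vectors $u$ of level $m$ lie in the shifted lattice $\Lambda(2^m\xi^j)$. Here $\Lambda(a)=2\mathbb Z^n+(1,\ldots,1)-2a$, and $\xi^j$ arises from $\xi$ by doubling the first $j$ entries. Since $x^*$ is an interior point, all lattice points in a given bounded set belong to cells once $m$ is large.

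For a bounded measurable set $S$, let $\nu_S(a)$ be the number of points in $S\cap\Lambda(a)$. This is a bounded function on the torus with integral $2^{-n}\operatorname{vol}S$. It is upper semicontinuous for compact $S$ and lower semicontinuous for open $S$. By (A3), the sequence $(2^m\xi^j)$ is uniformly distributed. Therefore, as $T\to\infty$, the averages

$$\frac1T\sum_{m<T}\nu_S(2^m\xi^j) \tag{7}$$

have upper limit at most $2^{-n}\operatorname{vol}S$ for compact $S$, and lower limit at least $2^{-n}\operatorname{vol}S$ for open $S$. Now let $\eta>0$.

*Upper bound.* Let $Y\ne X$ be a cell which is split. Since it was not removed, $f(P(Y))-LB(Y)>\varepsilon$. By Lemma 3, its level is at most $\log_4(1/\varepsilon)+O(1)$.

We claim that $LB(Y)\le f^*$. Otherwise, when $Y$ is selected, no listed box contains $x^*$. So a box containing $x^*$ has been removed, which implies $UB\le f^*+\varepsilon$. But then $Y$ would have been removed as well.

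It follows that $f(P(Y))\le f^*+C\delta(Y)^2$. By (A1), there is a $\mu>0$ with $f(x)-f^*\ge\mu\|x-x^*\|_2^2$ on $X$. Hence $u$ lies in a bounded set which is independent of $m$ and $\varepsilon$. By (6), beyond some fixed level, $u$ lies in the compact set $\{L\le\eta\}$. Thus (7) shows that at most

$$\big(2^{-n}\operatorname{vol}\{L\le\eta\}+o(1)\big)\log_4(1/\varepsilon)$$

cells of shape $j$ are split.

*Lower bound.* If a cell satisfies $LB(Y)<f^*-\varepsilon$, then so do all its ancestors by Lemma 3. Since $UB\ge f^*$, none of them can be removed, and $Y$ is split. By (6), this applies to all cells beyond some fixed level with $L(u)<-2\eta$ and $4^{-m}\eta\ge\varepsilon$. By (7), their number is at least

$$\big(2^{-n}\operatorname{vol}\{L<-2\eta\}-o(1)\big)\log_4(1/\varepsilon).$$

We sum over $j$ and let $\eta\to0$. The two bounds agree in the limit because $\{L=0\}$ has volume zero. □

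**Example 1** Let $f(x)=\frac12\|x-x^*\|_2^2$ on a cube, with $G_k(Y)=Y_k-x_k^*$ and the halving rule. Up to a common factor, which does not affect the volumes, the pair is $(I,\mathbf 1)$ with $\mathbf 1=(1,\ldots,1)$. We obtain $L_\star(u)=\sum_k\phi_\star(u_k)$, where

$$\phi_M(s)=\tfrac12s^2-|s|-1,\qquad \phi_B(s)=\tfrac12s^2+\chi(s)-1=\begin{cases}s^2-1&\text{if }|s|\le1,\\ \frac12(|s|-1)^2&\text{if }|s|\ge1.\end{cases}$$

For $n=1$ this gives $V_M=1+\sqrt3$ and $V_B=1$.

Let us also compute the best constants in (1). Put $a_k=|c_k-x_k^*|$. For the centered form, coordinate $k$ contributes exactly $\frac32h_k^2$ to $f(P(Y))-LB(Y)$. For Baumann's form, take $z_k$ to be an endpoint nearest to $x_k^*$, which Definition 2 permits. The contribution is then zero if $a_k\ge h_k$, and otherwise it is

$$\tfrac12(h_k-a_k)^2+h_k^2-a_k^2\le\tfrac32h_k^2,$$

with equality for $a_k=0$. Hence the best constant is $C=3/8$ for both forms, in every dimension.

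### 4.2 The smallest cluster volume

Let $v_\star(n)$ be the infimum of $V_\star(H,r)$ over all admissible pairs in dimension $n$. We will show that Example 1 attains it up to a subexponential factor. Define

$$Z_\star(t)=\int_{\mathbb R}e^{-t\phi_\star(s)}\,ds,\qquad\rho_\star=\tfrac12\min_{t>0}Z_\star(t).$$

With the standard normal distribution function $\Phi$, we have

$$Z_M(t)=2\sqrt{2\pi/t}\;\Phi(\sqrt t)\,e^{3t/2},\qquad Z_B(t)=\sqrt{2\pi/t}+2\int_0^1e^{t(1-s^2)}\,ds .$$

Both functions are strictly convex and tend to infinity at both ends of $(0,\infty)$. Their minimizers are $t_M=0.248\ldots$ and $t_B=0.667\ldots$, and

$$\rho_M=5.043\ldots,\qquad\rho_B=3.124\ldots$$

The densities $e^{-t\phi_\star}/Z_\star(t)$ are those which the usual proof of Cramér's theorem assigns to Example 1. The main point is that the same densities work for every admissible pair.

**Lemma 6** *Let $t>t_\star$ be sufficiently close to $t_\star$, and put $\eta=Z_\star'(t)/Z_\star(t)>0$. Let $u_1,\ldots,u_n$ be independent with density $e^{-t\phi_\star}/Z_\star(t)$. Then*

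$$\mathbb E\,L_\star(u)\le-\eta R$$

*for every $n$ and every admissible pair.*

*Proof* We have $\mathbb E\,\phi_\star(u_k)=-\eta$, and we may assume $\eta\le0.005$. Put $\sigma^2=\mathbb E\,u_k^2$. Since the $u_k$ are independent and symmetric, $\mathbb E\|u\|_H^2=\sigma^2\sum_kH_{kk}$.

For the centered form, Jensen's inequality gives $\mathbb E|(Hu)_k|\ge H_{kk}\,\mathbb E|u_k|$. Hence

$$\mathbb E\,L_M(u)\le\sum_k\big((1-\eta)H_{kk}-r_k\big)\le-\eta R .$$

For Baumann's form, put

$$q=\mathbb P(|u_k|>1),\qquad\sigma_0^2=\mathbb E\big[u_k^2\,1_{|u_k|\le1}\big].$$

We verify in the Appendix that, for $t$ close to $t_B$,

$$Z_B(t)>6,\qquad q<\tfrac12,\qquad\sigma^2<2.35,\qquad\sigma_0^2>0.13. \tag{8}$$

Fix $k$ and let $\alpha=H_{kk}/r_k\in(0,1]$. By (5), it suffices to prove

$$\Delta:=\tfrac12\alpha\sigma^2+\mathbb E\,\chi(w_k)-1\le-\eta .$$

*Case $\alpha\le2/3$.* The $u_l$ are symmetric and unimodal. Sums of independent variables of this kind are again symmetric and unimodal, and every such law is a mixture of uniform laws on intervals $[-a,a]$, see Dharmadhikari and Joag-Dev (1988). This applies to $w_k$. The mean of $\chi$ on $[-a,a]$ is at most $1/6$ for $a\le1$. For $a\ge1$ it equals

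$$\frac32-\frac a2-\frac5{6a}\le\frac32-\sqrt{\frac53}<0.21 .$$

Therefore $\Delta<2.35/3+0.21-1<-0.005$.

*Case $\alpha\ge2/3$.* Write $w_k=\alpha u_k+y$. Then $y$ is independent of $u_k$, and admissibility gives $\mathbb E\,y^2\le(1-\alpha)^2\sigma^2$. Consider the even function $F(s)=\mathbb E\,\chi(\alpha u_k+s)$. Both kinks of $\chi$ are concave, so $\chi''\le1_{(-1,1)}$ in the sense of distributions. It follows that

$$F''(s)\le\mathbb P(|\alpha u_k+s|<1)\le\mathbb P\big(|u_k|<\tfrac32\big)\le\tfrac76-q .$$

The second step uses symmetry and unimodality. The third uses that the density is below $1/6$ outside $[-1,1]$. We conclude that

$$\mathbb E\,\chi(w_k)=\mathbb E\,F(y)\le F(0)+\tfrac12\big(\tfrac76-q\big)(1-\alpha)^2\sigma^2 .$$

Next, $\chi(\alpha s)-\alpha\chi(s)$ equals $-\frac12\alpha(1-\alpha)s^2$ for $|s|\le1$ and is at most $\frac32(1-\alpha)$ for $|s|>1$. Hence

$$F(0)\le\alpha\,\mathbb E\,\chi(u_k)+(1-\alpha)\big(\tfrac32q-\tfrac13\sigma_0^2\big).$$

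Since $\frac12\sigma^2+\mathbb E\,\chi(u_k)-1=-\eta$ and $1-\alpha\le1/3$, we arrive at

$$\Delta\le-\alpha\eta+(1-\alpha)\Big[-1+\tfrac32q-\tfrac13\sigma_0^2+\tfrac16\sigma^2\big(\tfrac76-q\big)\Big].$$

The bracket increases with $q$. By (8), it is at most $-\frac14-\frac13\sigma_0^2+\frac19\sigma^2<-0.03$. Thus $\Delta\le-\eta$. □

**Theorem 7** *For both forms,*

$$\lim_{n\to\infty}v_\star(n)^{1/n}=\lim_{n\to\infty}V_\star(I,\mathbf 1)^{1/n}=\rho_\star .$$

*Proof* For the pair $(I,\mathbf 1)$ we have

$$\operatorname{vol}\{L_\star<0\}\le\int e^{-t_\star L_\star(u)}\,du=Z_\star(t_\star)^n .$$

Hence $v_\star(n)\le V_\star(I,\mathbf 1)\le\rho_\star^n$.

Now take any admissible pair, and let $t$, $\eta$, and $u$ be as in Lemma 6. Since $L_\star\ge-\frac32R$, that lemma implies $\mathbb P(L_\star(u)<0)\ge\frac23\eta$. By the law of large numbers, the event $\sum_k\phi_\star(u_k)\ge-2\eta n$ has probability at least $1-\eta/3$ for all large $n$. This event does not depend on the pair, and on it the density of $u$ is at most $Z_\star(t)^{-n}e^{2t\eta n}$. Therefore

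$$\operatorname{vol}\{L_\star<0\}\ge\frac\eta3\,Z_\star(t)^n\,e^{-2t\eta n}.$$

We obtain $\liminf v_\star(n)^{1/n}\ge\rho_\star e^{-2t\eta}$. As $t$ decreases to $t_\star$, the number $\eta$ tends to zero, and the claim follows. □

The constant $\rho_B$ limits all mean value bounds, whether or not they satisfy (A2).

**Corollary 8** *Assume (A1) and (A3). Run the algorithm with either splitting rule, with arbitrary points $P(Y)\in Y$, and with the bounds $LB_y(Y)$ for an arbitrary gradient enclosure and arbitrary points $y=y(Y)\in Y$. Then the number $N(\varepsilon)\le\infty$ of iterations satisfies*

$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log_4(1/\varepsilon)}\ge v_B(n)=(3.124\ldots+o(1))^n .$$

*Proof* Replacing each $G_k(Y)$ by the exact range cannot decrease $LB_y(Y)$. By Theorem 1, the bound is therefore at most Baumann's bound with exact ranges. So all cells counted for the latter in the lower bound of Theorem 5 must be split before the algorithm stops. □

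### 4.3 The largest gain

Let $\Gamma(n)$ be the supremum of $V_M(H,r)/V_B(H,r)$ over all admissible pairs in dimension $n$. Each of the two volumes can be arbitrarily large, so they must be estimated together. We use Ball's geometric form of the inequality of Brascamp and Lieb (1976).

**Theorem 9** *Let $a_k\in\mathbb R^n$ be finitely many unit vectors and let $\alpha_k>0$ be such that $I-\sum_k\alpha_ka_ka_k^T$ is positive semidefinite. Let $\zeta$ be a standard normal vector in $\mathbb R^n$. Then, for measurable functions $F_k\ge0$,*

$$\mathbb E\prod_kF_k(a_k^T\zeta)^{\alpha_k}\le\prod_k\big(\mathbb E\,F_k(\zeta_1)\big)^{\alpha_k}.$$

*Proof* If $\sum_k\alpha_ka_ka_k^T=I$, this is the inequality in Ball (1989), applied to $F_k$ times the normal density. Otherwise, complete the sum to $I$ with eigenvectors of the difference and assign the constant function one to them. □

We also need an inequality in one variable, which is proved in the Appendix.

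**Lemma 10** *For $z>0$, let*

$$\psi(z)=z^2\big(1-\mathbb E\,\chi(\zeta_1/z)\big)=\mathbb E\max\big\{z^2-\tfrac12\zeta_1^2,\ z|\zeta_1|-\tfrac12z^2\big\}.$$

*Then $\psi(z)\ge\frac12z^2+\log\big(2\Phi(z/\sqrt3)\big)$.*

**Theorem 11** *We have $\Gamma(n)\le(1+\sqrt3)^n$ for all $n$, with equality for $n=1$. Moreover,*

$$1.614\ldots=\frac{\rho_M}{\rho_B}\le\liminf_{n\to\infty}\Gamma(n)^{1/n}\le\limsup_{n\to\infty}\Gamma(n)^{1/n}\le\sqrt3 .$$

*Proof* By (4) and (5),

$$\{L_M<0\}\subseteq\{\|u\|_H<(1+\sqrt3)\sqrt R\},\qquad\{L_B<0\}\supseteq\{\|u\|_H<\sqrt R\}.$$

Together with Example 1, this proves the first statement. The bound on the lower limit follows from Theorem 7 for the pair $(I,\mathbf 1)$.

For the upper limit, let $0<\eta<1$ and $n\ge16/\eta^3$, and take any admissible pair. For $\beta>0$ define

$$\alpha_k=\frac{H_{kk}}{r_k},\qquad a_k=\frac{H^{1/2}e_k}{\sqrt{H_{kk}}},\qquad z_k=r_k\sqrt{\frac{\beta}{H_{kk}}},$$

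where $e_k$ is the $k$th coordinate vector. The $a_k$ are unit vectors with $\sum_k\alpha_ka_ka_k^T=H^{1/2}D^{-1}H^{1/2}$. By Lemma 4, they satisfy the assumption of Theorem 9. Note also that $\alpha_kz_k^2=\beta r_k$.

The sum $\sum_k\alpha_k\psi(z_k)$ is continuous in $\beta$, tends to zero with $\beta$, and is at least $\beta R/2$. We can therefore choose $\beta$ such that

$$\sum_k\alpha_k\psi(z_k)=\tfrac12(1+\eta)n, \tag{9}$$

and then $\beta R\le2n$. Put $\Omega=(2\pi/\beta)^{n/2}(\det H)^{-1/2}$.

*Baumann's form.* The random vector $u=(\beta H)^{-1/2}\zeta$ has density $e^{-\|\zeta\|_2^2/2}/\Omega$, and $w_k=a_k^T\zeta/z_k$. From (5) and (9) we get

$$\mathbb E\,\beta L_B(u)\le\tfrac12n-\sum_k\alpha_k\psi(z_k)=-\tfrac12\eta n .$$

Since $\beta L_B\ge-\beta R\ge-2n$, it follows that $\mathbb P(L_B(u)<0)\ge\eta/4$. By Chebyshev's inequality, the event $\|\zeta\|_2^2<(1-\eta)n$ has probability at most $2/(\eta^2n)\le\eta/8$. Hence

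$$\operatorname{vol}\{L_B<0\}\ge\frac\eta8\,\Omega\,e^{(1-\eta)n/2}.$$

*The centered form.* The substitution $u=\sqrt3\,(\beta H)^{-1/2}\zeta$ gives

$$\operatorname{vol}\{L_M<0\}\le\int e^{-\beta L_M(u)/3}\,du=3^{n/2}\,\Omega\;\mathbb E\prod_k\exp\Big(\frac{z_k^2}{3}+\frac{z_k|a_k^T\zeta|}{\sqrt3}\Big)^{\alpha_k}.$$

We have $\mathbb E\,e^{s|\zeta_1|}=2\Phi(s)e^{s^2/2}$. By Theorem 9, Lemma 10, and (9), the last expectation is at most

$$\prod_k\Big(e^{z_k^2/2}\cdot2\Phi(z_k/\sqrt3)\Big)^{\alpha_k}\le e^{(1+\eta)n/2}.$$

Dividing the two volume estimates cancels $\Omega$ and yields $\Gamma(n)\le(8/\eta)\,e^{\eta n}\,3^{n/2}$. Since $\eta$ was arbitrary, the proof is complete. □

We can now answer the question from the introduction.

**Corollary 12** *Assume (A1) to (A3). For both splitting rules, the limit of $N_M(\varepsilon)/N_B(\varepsilon)$ as $\varepsilon\to0$ exists and lies between $1$ and $\Gamma(n)\le(\sqrt3+o(1))^n$. In Example 1, where both forms have the same best constant in (1), it equals $(1.614\ldots+o(1))^n$.*

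*Proof* Apply Theorem 5 and use $V_B\le V_M\le\Gamma(n)V_B$ for each shape. The remaining statements follow from Theorems 11 and 7. □

The minimizer has to be an interior point for any such bound to hold.

**Example 2** Let $f(x)=x+x^2$ on $X=[0,1]$ with $G(Y)=1+2Y$. Baumann's form gives $LB(X)=0$ and $P(X)=0$, so $N_B(\varepsilon)=1$. The centered form gives $LB([0,2h])=-3h^2$, so $N_M(\varepsilon)\to\infty$.

## 5 Numerical results

The values in this section are rounded evaluations of the volumes in Definition 4. They are not used in the proofs, and we have not run new experiments. For Example 1 with $n=2$, we find

$$V_M=1+\frac{3\pi}2+\sqrt5+6\arcsin\frac1{\sqrt6},\qquad V_B=1+\frac\pi{\sqrt2}.$$

Table 1 lists the first four dimensions.

**Table 1** Mean number of split cells per level in Example 1

| $n$ | $V_M$ | $V_B$ | $V_M/V_B$ |
|---|---|---|---|
| 1 | 2.7 | 1.0 | 2.7 |
| 2 | 10.5 | 3.2 | 3.3 |
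| 3 | 44.2 | 9.0 | 4.9 |
| 4 | 195.6 | 25.0 | 7.8 |

One benchmark in Scholz (2012) is a quadratic function, namely *Schwefel 25*. Here

$$Q=W=\begin{pmatrix}10&8\\8&10\end{pmatrix},$$

and $X$ is a square split by bisection. The sums in Theorem 5 are about $52$ for the centered form and $15$ for Baumann's form, with a quotient of about $3.5$. The reported iteration counts are 1,077 and 320, with a quotient of about $3.4$. This comparison is only indicative, since the experiment uses a fixed $\varepsilon$ and a minimizer in rational position, which violates (A3).

## 6 Discussion

Under (A1) to (A3), Baumann's point leaves the logarithmic dependence on the accuracy unchanged. It can, however, save a factor which is exponential in the dimension, even when the best constant in (1) does not improve. This factor is bounded independently of the condition of the Hessian and of the overestimation in the gradient enclosure.

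Three restrictions should be kept in mind. First, we let $\varepsilon$ tend to zero before $n$ tends to infinity. Second, the lower bounds with bases $\rho_M$ and $\rho_B$ hold for both splitting rules, but we have shown that they are attained only for halving. Third, the algorithm discards boxes by their lower bounds alone. The monotonicity test, which removes an interior box if $0\notin G_k(Y)$ for some $k$, leaves only one cell per level near the minimizer in Example 1. Corollary 8 shows that no choice of the expansion point can replace this test.

The exact growth of $\Gamma(n)$ remains open. Theorem 11 places its base between $1.614$ and $1.733$, and we do not claim that either end is the true value.

## Appendix

**Proof of (8).** Put $A=\sqrt{2\pi/t}$ and

$$J=\int_0^1e^{t(1-s^2)}\,ds=\sum_{i\ge0}\frac{(2t)^i}{1\cdot3\cdots(2i+1)},$$

so that $Z_B=A+2J$. The series gives $Z_B'(2/3)<-0.007$ and $Z_B'(0.67)>0.015$. Hence $2/3<t_B<0.67$. On this interval, monotonicity of $A$ and $J$ yields

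$$3.062<A<3.07,\qquad1.589<J<1.594,\qquad6.24<Z_B<6.26 .$$

Direct integration gives

$$q=\frac A{Z_B},\qquad\sigma_0^2=\frac{J-1}{tZ_B},\qquad\sigma^2=\frac{J+3+(1+t)A}{tZ_B}.$$

Thus $q<0.493$, $\sigma_0^2>0.14$, and $\sigma^2<2.34$. □

**Proof of Lemma 10.** For $z\ge1.6$ we have $\psi(z)\ge z^2-\frac12\ge\frac12z^2+\log2$, which suffices.

Let $z\le1.6$ and $a=\sqrt{2/\pi}$. The first term in the maximum is the larger one exactly if $|\zeta_1|\le z$. Using $e^{-s^2/2}\ge1-s^2/2$, we obtain

$$
\begin{aligned}
\psi(z)&=az-\tfrac12z^2+a\int_0^z\big(\tfrac32z^2-zs-\tfrac12s^2\big)e^{-s^2/2}\,ds\\
&\ge az-\tfrac12z^2+\tfrac56az^3-\tfrac3{40}az^5 .
\end{aligned}
$$

With $y=az/\sqrt3$, we also have

$$\log\big(2\Phi(z/\sqrt3)\big)\le\log(1+y)\le y-\tfrac12y^2+\tfrac13y^3 .$$

Inserting $a=0.79788\ldots$, the difference between the two sides of the claim is at least $z$ times

$$0.337-0.894z+0.632z^2-0.06z^4 .$$

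For $z=0.8+s$ with $|s|\le0.8$, this polynomial equals

$$0.001704-0.00568s+s^2(0.4016-0.192s-0.06s^2),$$

which is at least $0.0017-0.006|s|+0.2s^2>0$. □
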